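# Round Lower Bounds for Parallel Model Minimization in Unsupervised Tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Model minimization tags a corpus from a dictionary using as few distinct tag bigrams as possible. The DMLC algorithm of Ravi, Vassilvitskii and Rastogi (2014) distributes this task and comes with an approximation guarantee under a feasibility assumption. However, it selects only one bigram per round. We show that in the worst case its guarantee cannot be obtained much faster.

Suppose that machines hold whole sentences and each broadcasts $q^b$ bits per round, where $q$ is the number of tags and $b\ge3$ is fixed. We construct corpora on which DMLC finds an optimal grammar, of size $k$, in about $k/3$ rounds. On these corpora, every protocol with at most $(1-o(1))k/(3b+3)$ rounds returns at least $k^{2-o(1)}$ bigrams with high probability. This bound is unconditional. It is tight up to a constant factor in rounds and a polylogarithmic factor in grammar size.

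The construction uses long sentences, which we show to be necessary. For sentences of at most $q$ tokens we prove a conditional bound: circuits of polylogarithmic depth cannot match the guarantee of DMLC unless every language in P has such circuits.

## 1 Introduction

A tag dictionary lists the permitted tags of each word. Ravi and Knight (2009) proposed to resolve the remaining ambiguity by finding a smallest set of tag bigrams, or *labels*, that explains the corpus. Ravi et al. (2014) gave a greedy algorithm for this problem, DMLC, and implemented it in Pregel. On a corpus of $m$ tokens they state an $O(c\log m)$ approximation ratio, assuming that the greedy choices always leave a solution within a factor $c$ of the optimum.

DMLC is parallel in the data but sequential in the grammar. Every label it selects costs a round of global counting, so a large grammar needs many rounds however many machines are available.

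This cost looks avoidable. DMLC is modeled on the greedy algorithm for Set Cover, whose guarantee can be obtained in polylogarithmically many rounds by selecting many sets at once (Berger et al., 1994). One might expect the same for tagging, at least when $c=1$.

We show that this expectation is false. There are corpora on which DMLC is exactly optimal, while any algorithm with the same architecture and fewer than about a quarter as many rounds nearly squares the grammar size. This holds even if the faster algorithm has unlimited computing power and is not greedy at all.

### 1.1 Our Contributions

Let $q$ be the number of tags, $k$ the optimal number of labels, and $T$ the number of iterations of DMLC.

- **An unconditional round bound (Theorem 1).** Fix $b\ge3$, and let machines that hold whole sentences broadcast $q^b$ bits each per round. On corpora that DMLC solves exactly, $(1-o(1))T/(b+1)$ rounds are needed even to use fewer than $k^2/\log^5k$ labels. Here $k=(3+o(1))T$ and $m\le q^{b+3}$. For large $b$, the bound therefore allows $m^{1-\varepsilon}$ bits per machine per round.

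- **Matching upper bounds (Proposition 1).** In the same model and range of $m$, DMLC can be simulated in $O(1+T/b)$ rounds. With unrestricted local computation, $O(\log m)$ rounds give $O(k^2\log^2m)$ labels. They give $O(k\log m)$ labels if sentences have at most $q^{b-4}$ tokens.

- **A bound for general parallel computation (Theorem 2).** Unless every language in P has circuits of polylogarithmic depth, no such circuits achieve ratio $2^{(\log m)^{1-\varepsilon}}$ on the corpora that DMLC solves exactly. This holds even for sentences of at most $q$ tokens.

## 2 Related Work

Model minimization was first solved by integer programming (Ravi and Knight, 2009), then by a two-phase heuristic (Ravi et al., 2010), and then by DMLC. We know of no earlier lower bound on its round complexity or parallel depth.

For Set Cover and submodular maximization, approximately greedy algorithms need few rounds (Berger et al., 1994; Kumar et al., 2013). Round and pass lower bounds for covering problems are given by Chakrabarti and Wirth (2016), Assadi and Khanna (2018), and Assadi and Sundaresan (2026). In those problems, polylogarithmically many rounds already suffice to match the greedy guarantee.

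The closest results concern reproducing the *exact output* of a greedy algorithm. Finding the lexicographically first maximal independent set is P-complete (Cook, 1985). It also needs polynomially many passes in the semi-streaming model (Assadi et al., 2019). Other maximal independent sets are easy to find in parallel. Our bounds apply to *every* output whose quality is comparable to the greedy one.

We borrow several ideas. Making a greedy algorithm evaluate a program follows the P-completeness literature. The first half of Lemma 4 is the standard pointer-chasing induction (Nisan and Wigderson, 1993; Yehudayoff, 2020). Its second half is an information argument for sets with a planted common element, in the style of Bar-Yossef et al. (2004). Nisan (2002) earlier derived covering gaps from set disjointness. Our routing through an independent middle address follows Valiant and Brebner (1981). The new ingredient is a corpus that combines a large hidden gap with a solution that DMLC's local steps actually reach.

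## 3 Model

A corpus is a collection of sentences, possibly repeated. Each token has a nonempty list of permitted tags. Each sentence is padded with tokens tagged *start* and *end*, and these two tags are counted in $q$. We identify a word type with its list. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

**Problem 1** (Minimum Label Cover). *Choose a permitted tag for every token so that the number of distinct ordered pairs of tags on adjacent tokens is as small as possible. We write $k$ for the minimum.*

The *count* of a label $(u,u')$ is the number of adjacent token pairs whose current lists contain $u$ and $u'$ respectively. An iteration of DMLC selects a label of largest count among those not selected before, and proposes it to all these pairs. A token that receives two proposals keeps one at random. Pairs whose tokens both keep the proposal are fixed, and their lists shrink to the chosen tags. The algorithm stops when all tokens are fixed.

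The guarantee of Ravi et al. (2014) assumes *$c$-feasibility*: after every iteration, the fixed tags extend to a tagging with at most $ck$ labels. We say that DMLC *solves a corpus exactly* if every run ends in an optimal tagging. Such a corpus is 1-feasible.

**Definition 1** (Protocol). *The sentences are divided among machines that have unlimited computing power and shared randomness. In each round, the machines take turns in a fixed order, and each writes at most $B$ bits on a public board. At the end, each machine tags its own sentences. We call $B$ the bandwidth.*

This model includes the architecture of DMLC, in which tokens exchange messages with their neighbors and share global counters (Malewicz et al., 2010). Messages within a sentence are free, and a counter is obtained by adding the machines' contributions. One iteration of DMLC takes one round with $B=O(q^2\log m)$. The model also includes streaming algorithms with $B$ bits of memory, with one round per pass.

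## 4 Construction

We first show how to make DMLC evaluate a program. We then build sentences that are cheap to tag when the program's output satisfies a given system of constraints, and expensive when the system is far from satisfiable.

### 4.1 Steering the Greedy Algorithm

A *program* has variables $1,\dots,T$ with values in $[N]$, where $N\ge2$. Variable $i$ has a set of parents among the earlier variables. Its value $v_i$ is obtained by applying a rule $F_i$ to the values of its parents.

Give variable $i$ the *class* of tags $C_i=\{\langle i,v\rangle:v\in[N]\}$, so that $q=TN+2$. Call $u_i=\langle i,v_i\rangle$ its *true tag*. A *cell* is a pair of consecutive tokens with the same list.

Take a program, a collection of sentences made of cells (the *payload*), and a set $E$ of ordered pairs of distinct variables (the *links*). Our corpus consists of the payload and three further kinds of sentences.

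1. **Rule sentences.** For each $i$ and each assignment $\alpha$ to its parents, include $\mu_i$ copies of the one-cell sentence with list
$$\{\langle i,F_i(\alpha)\rangle\}\ \cup\ \{\langle j,v\rangle: j\text{ is a parent of }i,\ v\ne\alpha_j\}.$$
If no tag of $C_i$ occurs in the payload, we may take $\mu_i=1$. Otherwise $\mu_i=\mu$, an integer exceeding the number of adjacent pairs in the payload.

2. **Link sentences.** For each $(i,j)\in E$, include a two-cell sentence with lists $C_i$ and $C_j$.

3. **Timer sentences.** For each $i$, include $(T-i+1)\Lambda$ copies of a sentence of $T+2$ tokens, all with list $C_i$. Here $\Lambda$ is an integer exceeding the number of adjacent pairs in all non-timer sentences.

The *owner* of a cell is the least $i$ such that $u_i$ is in its list. Every rule cell has an owner. Indeed, either $\alpha$ is wrong about some parent $j$ and the list contains $u_j$, or $\alpha$ is correct and the list contains $u_i$.

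**Lemma 1.** *Suppose that every payload cell has an owner, and that the owners of consecutive payload cells are equal or form a link. Then DMLC selects $(u_1,u_1),\dots,(u_T,u_T)$ in this order and solves the corpus exactly. Moreover, $k=3T+|E|$.*

*Proof.* Selecting $(u,u)$ fixes every unfixed cell or timer sentence whose list contains $u$. All proposals are equal to $u$, so the random choices have no effect.

Assume that the first $i-1$ selections are as claimed. We first compare the counts of the labels in $C_i\times C_i$.

- Timer and link sentences contribute equally to all of them.
- Rule sentences of earlier variables contain no tag of $C_i$.
- Among the rule sentences of variable $i$, only those with the correct $\alpha$ are unfixed. They contribute $\mu_i$ to $(u_i,u_i)$ and nothing to the other labels in $C_i\times C_i$.
- Consider a later variable that has $i$ as a parent. Its unfixed rule sentences are those whose $\alpha$ is correct on all parents below $i$, and $\alpha_i$ is equidistributed among them. The label $(\langle i,v\rangle,\langle i,v'\rangle)$ is counted when $\alpha_i\notin\{v,v'\}$. So all labels with $v=v'$ receive the same amount, and the others receive no more.
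- The payload contributes less than $\mu_i$ to each label.

Thus $(u_i,u_i)$ has the unique largest count in $C_i\times C_i$. Its count is at least $(T+1)(T-i+1)\Lambda$.

Now consider an unselected label outside $C_i\times C_i$. From timers it receives at most $(T+1)(T-i)\Lambda$ if both tags lie in one later class. It receives at most $T\Lambda$ if it contains *start* or *end*, and nothing otherwise. From all other sentences it receives less than $\Lambda$. Its count is therefore smaller, and $(u_i,u_i)$ is selected.

The run stops after exactly $T$ iterations, with every cell carrying its owner's true tag. The labels used are $(\mathit{start},u_i)$, $(u_i,u_i)$ and $(u_i,\mathit{end})$ for each $i$, and $(u_i,u_j)$ for each link.

Conversely, the timers force every tagging to use a label in each of $\{\mathit{start}\}\times C_i$, $C_i\times C_i$ and $C_i\times\{\mathit{end}\}$. The link sentences force a label in $C_i\times C_j$ for each link. These $3T+|E|$ sets are disjoint. ∎

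### 4.2 Encoding Constraints

A *constraint system* has unknowns $1,\dots,V$ with values in $[N]$. Each constraint $e$ has a scope $e_1<\dots<e_a$ and a relation $A_e\subseteq[N]^a$.

Fix $a'\le a$ such that every tuple of each relation is determined by its first $a'$ coordinates. Call $e_1,\dots,e_{a'}$ the *key* of $e$. Let $D$ be the number of ordered pairs of distinct unknowns that share a key.

A set $S\subseteq[V]\times[N]$ *covers* $e$ if some $t\in A_e$ has $(e_i,t_i)\in S$ for all $i$. Let $\rho$ be the least size of a set that covers at least half of the constraints, with $\rho=\infty$ if there is none.

Suppose that a program has variables holding an assignment $s=(s_1,\dots,s_V)$. Let $P=2^h$ with $h\ge2$. For every *address* $\omega\in\{0,1\}^h$, append the following variables to the program.

| Variable | Range | Value | Offset |
|---|---|---|---|
| $\mathrm{Pre}(\omega,x)$ | $x\in[V]$ | copy of $s_x$ | $0$ |
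| $\mathrm{Post}(\omega,x)$ | $x\in[V]$ | copy of $s_x$ | $2h$ |
| $X(\omega,x)$ | $x\in[V]$ | copy of $s_x$ | $h$ |
| $W(j,\omega)$ | $0\le j\le2h$ | the constant 1 | $j$ |

The Pre and Post variables are appended first, in increasing order of $x$. A tag inherits the address and offset of its variable.

The payload has one sentence for every constraint $e$ and every triple of addresses $(z,g,z')$. Let $\omega_j$ consist of bits $j+1,\dots,j+h$ of the concatenation $zgz'$, and put $w_j=\langle W(j,\omega_j),1\rangle$.

The sentence starts with a cell with list $\{w_0\}$ and ends with a cell with list $\{w_{2h}\}$. Between them it has one *block* for each $t\in A_e$, in lexicographic order. The block of $t$ has one cell for each entry of the sequence
$$w_0,\dots,w_h,\ \langle X(g,e_1),t_1\rangle,\ w_h,\ \dots,\ \langle X(g,e_a),t_a\rangle,\ w_h,\dots,w_{2h}.$$
We call these entries, and the tags of the first and last cells, *route tags*. The list of a cell in the block of $t$ consists of its route tag and
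$$\{\langle\mathrm{Pre}(z,e_i),v\rangle:i\le a',\ v>t_i\}\ \cup\ \{\langle\mathrm{Post}(z',e_i),v\rangle:i\le a',\ v<t_i\}.$$

The intended tagging waits on Pre tags, follows the route through one block, and then waits on Post tags. DMLC cannot see along a sentence, so it cannot tell directly whether that block has been passed. Sorting the blocks lets each cell settle this by comparing $t$ with $s$.

The links are the following pairs, for all addresses and unknowns:

- $W(j,\omega)$ to $W(j+1,\omega')$, when $\omega'$ is $\omega$ with its first bit removed and a new last bit added;
- both directions between $W(h,\omega)$ and $X(\omega,x)$, between $W(0,\omega)$ and $\mathrm{Pre}(\omega,x)$, and between $W(2h,\omega)$ and $\mathrm{Post}(\omega,x)$;
- $\mathrm{Pre}(\omega,x)$ to $\mathrm{Pre}(\omega,x')$, and $\mathrm{Post}(\omega,x)$ to $\mathrm{Post}(\omega,x')$, when $x\ne x'$ share a key.

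We have added $P(2h+1+3V)$ variables and $P(4h+6V+2D)$ links. Neither the payload nor the links depend on $s$.

**Lemma 2.** *If $s$ satisfies every constraint, then the hypotheses of Lemma 1 hold.*

*Proof.* Fix a payload sentence and let $t^*=(s_{e_1},\dots,s_{e_a})\in A_e$.

In the block of $t^*$, no Pre or Post tag is true and every route tag is true. Any other tuple $t\in A_e$ first differs from $t^*$ at a coordinate $i\le a'$. By the order of the variables, all cells of its block are owned by $\mathrm{Pre}(z,e_i)$ if $t_i<t_i^*$, and by $\mathrm{Post}(z',e_i)$ otherwise.

The blocks are sorted. So the owners are, in order, $W(0,z)$, some Pre variables, the variables on the route of $t^*$, some Post variables, and $W(2h,z')$. Consecutive distinct owners form links. ∎

**Lemma 3.** *For any constraint system, every tagging of the payload uses at least $\min\{P^2/4,\ P\rho/2\}$ labels.*

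*Proof.* Consider a tagging with $\kappa<P^2/4$ labels. Put $(x,v)$ in $S_g$ if the tag $\langle X(g,x),v\rangle$ is used somewhere. Every used tag other than *start* is the second entry of a used label, so $\sum_g|S_g|\le\kappa$.

Call a label a *shortcut* if the offset of its second tag exceeds that of its first by at least $h$. A tag of offset $j$ can occur in the sentence $(e,z,g,z')$ only if its address is $\omega_j$. A shortcut therefore prescribes two disjoint $h$-bit windows of $zgz'$, and can occur in at most a $P^{-2}$ fraction of the sentences. Hence fewer than a quarter of the sentences use a shortcut.

Suppose that the sentence $(e,z,g,z')$ uses no shortcut. Its first token has offset 0 and its last has offset $2h$. Take the first token tagged with offset above $h$, and the last token before it tagged with offset below $h$. All tokens between these two have offset $h$, so they carry route tags. The earlier of the two cannot carry a Pre tag, and the later cannot carry a Post tag, since either would create a shortcut.

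This whole stretch thus follows route tags from an offset below $h$ to an offset above $h$. It is not the direct step from $w_0$ to $w_{2h}$ that occurs when $A_e$ is empty, because that step is a shortcut. So it includes all the $X$ tags of some block, and $S_g$ covers $e$.

It follows that $S_g$ fails to cover $e$ for fewer than a quarter of the pairs $(g,e)$. At least $P/2$ of the sets $S_g$ therefore cover at least half of the constraints, and $\kappa\ge P\rho/2$. ∎

## 5 Distributed Lower Bound

We now choose a program whose output takes many rounds to learn, and constraints whose solution cannot be found in any other way.

### 5.1 Hiding the Solution

Let $U$ be a set of size $n$ with a distinguished element $y_0$. There are $L+J$ machines. The first $L$ hold functions $f_L,\dots,f_1:U\to U$ and speak in that order. The others hold sets $A_1,\dots,A_J\subseteq U$. Define the pointers $y_i=f_i(y_{i-1})$, and let $s=y_L$.

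In the *null distribution*, the functions are uniformly random and each set contains each element with probability $p$, all independently. The *planted distribution* is obtained by adding $s$ to every set. We write TV for total variation distance.

**Lemma 4.** *Suppose that a protocol has at most $L-1$ rounds and each machine writes at most $K$ bits in total, in messages of fixed lengths. Then the distributions of the board under null and planted inputs are within TV distance $(L+J/p)\sqrt{K/n}$.*

*Proof.* By convexity we may fix the randomness. We may also assume exactly $L-1$ rounds. All probabilities below refer to the null distribution. Put $\eta=\sqrt{K/n}$.

A *record* consists of a prefix of the board and a prefix of the pointer sequence. We use two facts about records.

First, fixing a record restricts each input separately. The inputs therefore remain independent. The conditional law of an input changes only when its holder speaks or, for $f_i$, when $y_i$ is revealed.

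Second, let $Z$ be one machine's input, viewed as $n$ independent coordinates $Z_x$. Let $H$ be a record whose pointers do not depend on $Z$. Given the other inputs, $H$ is determined by this machine's messages. Independence of the inputs gives $I(Z;H)\le K$, and hence $\sum_xI(Z_x;H)\le K$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\ \frac1n\sum_{x\in U}\mathrm{TV}\big(\mathrm{law}(Z_x\mid H),\ \mathrm{law}(Z_x)\big)\le\eta.\tag{1}$$

*The last pointer is nearly uniform.* Let $H_i$ consist of the board after $i$ rounds and $y_1,\dots,y_i$. Let $\delta_i$ be the expected TV distance between $\mathrm{law}(y_{i+1}\mid H_i)$ and the uniform distribution. Then $\delta_0=0$.

For $1\le i\le L-1$, let $H_i'$ extend $H_{i-1}$ by the messages of round $i$ up to and including that of the holder of $f_{i+1}$. Let $d(x)$ be the TV distance between $\mathrm{law}(f_{i+1}(x)\mid H_i')$ and the uniform distribution.

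The law of $f_{i+1}$ is the same given $H_i$ as given $H_i'$, so $\delta_i=\mathbb E\,d(y_i)$. The holder of $f_i$ has not yet spoken in round $i$ at the time of $H_i'$. So the law of $y_i$ is the same given $H_i'$ as given $H_{i-1}$. Since $0\le d\le1$, inequality (1) yields
$$\delta_i\le\delta_{i-1}+\mathbb E\,\frac1n\sum_xd(x)\le\delta_{i-1}+\eta.$$
Let $\tau$ be the final board. By convexity, $\mathrm{law}(s\mid\tau)$ has expected TV distance at most $L\eta$ from uniform.

*Planting barely changes the board.* The planted distribution is the null distribution conditioned on $s\in\bigcap_jA_j$, an event of probability $p^J$. Let $\pi_j(x)=\Pr[x\in A_j\mid\tau]$. By conditional independence, the likelihood ratio of $\tau$ is $\mathbb E[\prod_j(\pi_j(s)/p)\mid\tau]$. By Jensen's inequality, the TV distance between the two laws of $\tau$ is at most
$$\mathbb E\Big(1-\prod_j\frac{\pi_j(s)}p\Big)_+\ \le\ \mathbb E\min\Big\{1,\ \sum_j\frac{|\pi_j(s)-p|}p\Big\}.$$
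The last integrand lies in $[0,1]$. Replacing $s$ by an independent uniform element therefore changes its expectation by at most $L\eta$. After this replacement, (1) bounds the expectation by $J\eta/p$. ∎

### 5.2 The Round Bound

**Theorem 1.** *Fix an integer $b\ge3$. For infinitely many $k$ there is a distribution on corpora, with their sentences divided among machines, that has the following properties.*

1. *Every corpus has the same tagset, of size $q=k^{O(1)}$, and has $m\le q^{b+3}$ tokens. Its optimum is $k$, and DMLC solves it exactly in $T=(1/3-o(1))k$ iterations.*
2. *Every protocol with bandwidth $q^b$ and at most $(1-o(1))T/(b+1)$ rounds uses at least $k^2/\log^5k$ labels with probability $1-o(1)$.*

*Proof.* Let $h\to\infty$ and set
$$a=b+1,\quad P=2^h,\quad N=P^{4a+6},\quad L=Ph^2,\quad J=P^2,\quad p=\frac1{16P^a}.$$
Take $U=[N]^a$ and $n=N^a$, and draw the functions and sets of Section 5.1.

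The program has one variable for each coordinate of each of $y_1,\dots,y_L$. The coordinates of $y_1$ are constants. For $i>1$, the coordinates of $y_i$ have those of $y_{i-1}$ as parents, with rules given by $f_i$. The constraint system has $V=a'=a$, and its $J$ constraints have the relations $A_1,\dots,A_J$. Apply Section 4.2 with $s=y_L$.

For all inputs we may take $\mu=P^6n$ and $\Lambda=P^8Nn$. Indeed, the payload has $O(P^5hn)$ adjacent pairs. The $aL$ pointer variables have $\mu_i=1$ and at most $n$ rule sentences each. Each of the $O(Ph)$ appended variables has at most one parent, and so at most $N\mu$ rule sentences. Since $T=aL+O(Ph)$, we get
$$m=O(T^3\Lambda)\le P^{12}N^{a+1}\le q^{b+3}.$$

The holder of $f_i$ receives the rule sentences for $y_i$. The holder of $A_j$ receives the payload sentences of constraint $j$. All remaining sentences are independent of the inputs and go to any one machine.

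Under the planted distribution, $s$ satisfies every constraint. Lemmas 1 and 2 give part 1, with $k=3T+O(Ph)=\Theta(Ph^2)$.

Now consider the null distribution. A set $S$ of size at most $P$ contains all coordinates of at most $P^a$ tuples. It therefore covers each constraint with probability at most $1/16$, independently across constraints. It covers at least half of them with probability at most $2^J16^{-J/2}=2^{-J}$. There are at most $(aN+1)^P=2^{O(Ph)}$ such sets, so $\rho>P$ with probability $1-o(1)$. By Lemma 3, every tagging then has at least $P^2/4$ labels.

Take any protocol with bandwidth $q^b$ and at most $L-2$ rounds. We may assume that it respects these limits and outputs a valid tagging on all inputs, and we pad its messages to equal length. Add a round in which each machine writes a $q^2$-bit vector marking the labels it used. The board now determines the total number of labels.

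Apply Lemma 4 with $K=Lq^b$. For large $h$ we have $L\le P^2$ and $q\le P^2N$, so $K/n\le P^{2a}/N=P^{-2a-6}$. The TV distance is at most
$$17P^{a+2}\cdot P^{-a-3}=o(1).$$
Thus the protocol uses at least $P^2/4$ labels with probability $1-o(1)$ under the planted distribution as well. Finally, $L-2=(1-o(1))T/(b+1)$, and $P^2/4\ge k^2/\log^5k$ for large $h$. ∎

On these corpora $\log m=O(\log k)$. The faster protocols thus have ratio at least $k/\log^5k$, where the guarantee of DMLC is $O(\log k)$. Bandwidth $q^3$ suffices to run DMLC, so at that bandwidth its number of rounds is optimal within a factor $4+o(1)$.

### 5.3 What Can Be Sped Up

The next result shows that Theorem 1 is tight and that it needs long sentences. The first part uses speculation. The other two use standard sampling arguments (Blumer et al., 1987; Clarkson, 1995) and may need exponential local computation.

**Proposition 1.** *Fix $b\ge3$ and bandwidth $q^b$. Let $m\le q^{b+3}$, with $q$ sufficiently large.*

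1. *A run of DMLC with $T$ iterations can be simulated in $\lceil T/\lfloor(b-1)/2\rfloor\rceil$ rounds.*
2. *In $O(\log m)$ rounds, a protocol can find a tagging with $O(k^2\log^2m)$ labels with probability $1-o(1)$.*
3. *If $b\ge4$ and sentences have at most $q^{b-4}$ tokens, the bound in part 2 improves to $O(k\log m)$ labels.*

*Proof.* For part 1, let $r=\lfloor(b-1)/2\rfloor$ and fix the coins of DMLC. For every sequence of fewer than $r$ possible next selections, each machine simulates the sequence and writes its resulting label counts. For every sequence of at most $r$ selections, it also reports whether all its tokens would be fixed. This takes $O(q^{2r}\log m)\le q^b$ bits. Everyone can then determine the next $r$ selections.

For part 2, maintain a set of tags and call a token *open* if its list misses this set. In each phase, the machines announce their numbers of open tokens. They then write the lists of $2q$ independent uniform samples of open tokens. Add a smallest set of tags that meets all sampled lists. It has size at most $k$, since an optimal tagging uses at most $k$ ordinary tags.

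A fixed set that misses more than half of the open lists meets all samples with probability at most $2^{-2q}$. By a union bound over the $2^q$ sets, each phase halves the number of open tokens except with probability $2^{-q}$. After $O(\log m)$ phases, $O(k\log m)$ tags meet every list. Any tagging with these tags has $O(k^2\log^2m)$ labels.

For part 3, maintain a set of labels and call a sentence open if it cannot be tagged with them. In each phase, write $2q^2$ sampled open sentences, using $O(q^{b-1})$ bits. Add an optimal label set for the sample, which has size at most $k$. A union bound over the $2^{q^2}$ label sets again shows that each phase halves the number of open sentences, except with probability $2^{-q^2}$. ∎

## 6 Lower Bound for General Parallel Computation

Theorem 1 does not cover short sentences, nor systems that can reshuffle the entire corpus in every round. Here we prove a conditional bound that allows both. Circuits have bounded fan-in and may be nonuniform. They capture PRAM algorithms with polynomially many processors and polylogarithmic time.

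We use two published results.

- **PCPs of proximity** (Ben-Sasson et al., 2006; the efficient construction of the proof is stated explicitly by Chen and Williams, 2019). For every constant $\delta>0$ there is a polynomial-time nonadaptive verifier with the following behavior. Given a circuit $\Phi$, it tosses $O(\log|\Phi|)$ coins and reads $O(1)$ bits of an input and a proof. A satisfying input has a proof, computable in polynomial time, that is always accepted. An input that is $\delta$-far from every satisfying input is rejected with probability at least $1/2$, whatever the proof.

- **Parallel repetition** (Raz, 1998). If a two-prover game has answers of constant size and value at most a constant below 1, then its $r$-fold repetition has value at most $2^{-\beta r}$ for a constant $\beta\in(0,1]$.

**Theorem 2.** *Let $0<\varepsilon<1$. Suppose that circuits of polylogarithmic depth find a $2^{(\log m)^{1-\varepsilon}}$-approximate tagging of every corpus that DMLC solves exactly and whose sentences have at most $q$ tokens. Then every language in P has circuits of polylogarithmic depth.*

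*Proof.* Fix a language in P and an input length $n$. Let Enc be a systematic binary linear code of length $O(n)$ and relative distance greater than a constant $\delta>0$. Let $\Phi$ be a polynomial-size circuit that accepts exactly the encodings of the members of length $n$.

*A game.* Given an input $\xi$, substitute $\mathrm{Enc}(\xi)$ into the verifier's tests. Apply the following standard steps:

1. Form the constraint graph of tests versus proof bits.
2. Make it regular by expander replacement (Papadimitriou and Yannakakis, 1991).
3. Pass to the game of edges versus endpoints.
4. Duplicate vertices to make the two sides equal in size.

This gives a game on a regular bipartite multigraph of polynomial size, with a constant alphabet. In each relation, the left value determines the right value. The graph is independent of $\xi$, and each relation depends on $O(1)$ bits of $\mathrm{Enc}(\xi)$. For members, a polynomial-size circuit computes a satisfying assignment from $\xi$. For nonmembers, the value is at most a constant below 1.

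Repeat the game $r=\lceil\log n\rceil^{\lceil2/\varepsilon\rceil}$ times. Number the left vertices first. We obtain a constraint system with
$$a=2,\qquad a'=1,\qquad D=0,\qquad N=2^{O(r)},\qquad 2^r\le V\le n^{O(r)}.$$

*The covering gap.* Suppose that $\xi$ is a nonmember and that a set $S$ of size $\rho$ covers half of the constraints. We follow the usual list-decoding argument (Arora and Lund, 1997). At most $V/16$ vertices have more than $16\rho/V$ values in $S$. By regularity, they touch at most $1/8$ of the constraints. Giving each vertex a random one of its values in $S$ satisfies at least a $\frac38(V/16\rho)^2$ fraction of the constraints in expectation. Hence $\rho=\Omega(V2^{\beta r/2})$.

*The corpus.* The program holds the bits of $\xi$ as constants and evaluates the circuit for the satisfying assignment, one gate per variable. For each vertex of the repeated game, it uses $O(r)$ more variables to pack $r$ answers into one value. This takes $O(rV)$ variables, each with at most two parents.

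Apply Section 4.2, with $P$ a power of two between $2^rV$ and $2^{r+1}V$. Then $T+|E|=O(PV)$. Choosing $\mu$ and $\Lambda$ from the worst-case sizes gives $m\le n^{O(r)}$. Every sentence has at most $\max\{T+2,\ O(Nh)\}\le q$ tokens.

The corpus is computable from $\xi$ in polylogarithmic depth, because writing down a program does not require evaluating it. Each rule sentence depends on at most one bit of $\xi$. Each payload sentence depends on $O(r)$ parities of bits of $\xi$.

For members, Lemmas 1 and 2 show that DMLC solves the corpus exactly and that $k=O(PV)$. Our choice of $r$ gives $(\log m)^{1-\varepsilon}=o(r)$, so the assumed circuits return at most $2^{o(r)}PV$ labels. For nonmembers, Lemma 3 shows that every tagging has $\Omega(2^{\beta r/2}PV)$ labels.

Run the assumed circuits, check that the output is a valid tagging, and count its labels. This decides membership in depth polylogarithmic in $n$. ∎

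## 7 Discussion and Conclusion

With bandwidth $q^b$, a protocol can carry out $\Theta(b)$ iterations of DMLC per round. In the worst case nothing better is possible, even if we only ask for a grammar of size $k^{2-\varepsilon}$ on corpora that DMLC solves exactly. The analogy with Set Cover therefore does not extend to parallel running time.

Our corpora are engineered. They have large tag lists and many tags that the optimum never uses, and the results make no prediction about treebanks. They do show that $c$-feasibility cannot justify an algorithm that saves many rounds by selecting labels in batches.

The construction relies on DMLC following small differences between large counts. A stronger assumption would require feasibility for every sequence of approximately greedy choices. Determining the round complexity under that assumption is a natural next question.
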